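\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bF}{\mathbb F}
\newcommand{\bK}{\mathbb K}
\newcommand{\bE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\fC}{\mathtt C}
\newcommand{\fG}{\mathfrak G}
\newcommand{\sfe}{\mathsf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\al}{\alpha}
\newcommand{\del}{\partial}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Wr}{Wr}
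\DeclareMathOperator{\OO}{O}

\title{Exact Closure of the Neural Tangent Hierarchy at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural tangent hierarchy (NTH) of Huang and Yau \cite{HY} describes the gradient flow of a deep network by an infinite chain of differential equations, in which each kernel is driven by the next one. To use the chain one cuts it off, and the resulting error is controlled for large width and limited time. We ask whether, at finite width, the chain ends by itself, and if so where.

We answer this for fully-connected tanh and sigmoid networks of width $m$ on $n\geq 9$ generic inputs. If there are at least two hidden layers, then at a level $p\leq 2\log_{n-7}m+\OO(1)$ the next kernel is a rational function of the preceding ones. The first $p$ levels therefore obey a closed system with no error term, for all labels and with no time horizon. At levels $p\leq 2\log_n m$ no smooth closure exists, even locally. In particular, a bounded number of levels suffices when the width is polynomial in $n$. The same $p$ kernels determine the weights of almost every network, up to the symmetries of the neurons and the part of the first layer that the data do not see. Depth is essential: with one hidden layer and fixed $n$, the closure level is of order $m^{1/(n+1)}$.
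\end{abstract}

\section{Introduction}

Training moves every weight of a neural network, but one is usually interested in a much shorter list of numbers, such as the outputs on the data. A large part of the theory tries to eliminate the weights and to write equations for these observables alone. Such equations are known in several limits of infinite width \cite{JGH,BP}. At finite width, Huang and Yau \cite{HY} found that the elimination produces an infinite hierarchy of kernels, and they obtained a finite system by discarding its tail. However, a finite network has finitely many degrees of freedom, so its kernels cannot all be independent. \emph{At which level does the hierarchy stop producing new information, and how much of the network does it know at that point?}

We work with the model of \cite{HY}. The network has $H$ hidden layers of width $m$, and maps an input $x^{(0)}=x\in\bR^d$ to
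\begin{equation}\label{e:net}
x^{(\ell)}=\frac1{\sqrt m}\sigma(W^{(\ell)}x^{(\ell-1)}),\quad 1\leq \ell\leq H,\qquad f(x,\theta)=a^\top x^{(H)},
\end{equation}
where $\theta=(W^{(1)},\dots,W^{(H)},a)$. Given inputs $x_1,\dots,x_n$ and labels $y_1,\dots,y_n$, we write $f_\al(\theta)=f(x_\al,\theta)$. All layers are trained by the gradient flow
\begin{equation}\label{e:flow}
\del_t\theta_t=-\nabla L(\theta_t),\qquad L(\theta)=\frac1{2n}\sum_{\al=1}^n(f_\al(\theta)-y_\al)^2 .
\end{equation}

\subsection{Neural Tangent Hierarchy}

The kernels of the hierarchy are the following functions of $\theta$:
\begin{equation}\label{e:defK}
K^{(1)}_\al=f_\al,\qquad K^{(r+1)}_{\al_1\cdots\al_r\beta}=\nabla f_\beta\cdot\nabla K^{(r)}_{\al_1\cdots\al_r}.
\end{equation}
The second one is the neural tangent kernel (NTK) of \cite{JGH}. By the chain rule, along \eqref{e:flow} they satisfy the NTH
\begin{equation}\label{e:NTH}
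\del_tK^{(r)}_{\al_1\cdots\al_r}=-\frac1n\sum_{\beta=1}^nK^{(r+1)}_{\al_1\cdots\al_r\beta}\,(K^{(1)}_\beta-y_\beta),\qquad r\geq1 .
\end{equation}
We write $K^{(\leq p)}=(K^{(1)},\dots,K^{(p)})$. The first $p$ equations of \eqref{e:NTH} become self-contained once $K^{(p+1)}$ is expressed through $K^{(\leq p)}$. The truncated NTH of \cite{HY} replaces $K^{(p+1)}$ by zero. For even $p$, its error is bounded there by $m^{-p/2}$ times factors that grow with $t$ and $n$, on a time interval shorter than $\sqrt m$.

We say that the NTH \emph{closes at level $p$} if there is a smooth map $\Phi$ such that
\begin{equation}\label{e:close}
K^{(p+1)}(\theta)=\Phi\big(K^{(\leq p)}(\theta)\big)
\end{equation}
on some nonempty open set of parameters. We denote the least such $p$ by $p_*$. We say that it \emph{closes rationally} if \eqref{e:close} holds for almost every $\theta$, with one rational map $\Phi$ whose denominator is nonzero at $K^{(\leq p)}(\theta)$ for almost every $\theta$. The map $\Phi$ may depend on the architecture and the inputs. The labels do not enter. Our lower bounds concern the weak, local notion, and our upper bounds for tanh and sigmoid concern the strong, global one.

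\subsection{Contribution}

We locate the closure level and identify the information that the hierarchy holds there.
\begin{itemize}
\item For $H\geq2$ the NTH closes rationally at a level logarithmic in the width. For $m\leq e^n$ we obtain $p_*=2\log_nm+\OO(1)$. Thus the hierarchy closes within a bounded number of levels of the first one that has as many entries as the network has weights.
\item At that level the kernels on the training inputs determine the network. It follows that no smooth, exact reduced description of training, valid for all labels, has fewer variables than the network has trained weights.
\item For $H=1$ and fixed $n$ we obtain $p_*\asymp m^{1/(n+1)}$. A second hidden layer raises the number of weights from order $m$ to order $m^2$, and yet it shortens the hierarchy from a power of $m$ to a logarithm.
\end{itemize}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, $\sfe_i$ for the coordinate vectors, and $\mathbf 1_E$ for the indicator vector of $E\subset[m]$. A constant $\fC_H$ or $\fC_n$ depends only on its subscript and may change between statements. ``Almost every'' refers to Lebesgue measure, so it includes ``almost surely under Gaussian initialization''. The proofs use complex parameters. The product $u\cdot v=u^\top v$ is always bilinear, and a matrix is orthogonal if $O^\top O=I$. The kernels depend on $W^{(1)}$ only through the vectors $W^{(1)}x_\al$, and training changes nothing else in $W^{(1)}$. For generic inputs, the number of weights that matter is therefore
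\[
N=m\min(d,n)+(H-1)m^2+m .
\]

\subsection{Related Work}

The hierarchy is due to Huang and Yau \cite{HY}. It also appears in the work of Dyer and Gur-Ari \cite{DG}, and it was carried over to residual networks in \cite{LLY}. These papers, and the effective theory of \cite{RYH}, close it approximately by expanding in the inverse width. The dynamical field theory of \cite{BP} gives self-consistent equations with feature learning, at infinite width and in terms of kernels with two time arguments. We know of no earlier study of the level at which \eqref{e:NTH} closes exactly.

In the language of control theory, the residuals are controls for the vector fields $\nabla f_\beta$, and the kernels are the coefficients of the Chen--Fliess series \cite{Fl} of a gradient control system \cite{CSC}. The standard observability argument \cite{HK} shows that the generic rank of $K^{(\leq p)}$ increases strictly until the hierarchy closes. This gives $p_*\leq N$, which is of order $m^2$ and is the best earlier bound known to us. Fields generated by Lie derivatives of the outputs are also a classical tool \cite{WS}. Logarithmic word lengths are known for generic \emph{linear} objects: generic matrices generate the matrix algebra in logarithmic length \cite{KS}, and generic hidden Markov models are determined by strings of logarithmic length \cite{HGKD}. These results suggest the answer. They do not apply to \eqref{e:NTH}, whose vector fields are nonlinear and are all built from the same weights.

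That a tanh network is determined by its input--output map was proved by Sussmann \cite{Su} for one hidden layer and by Fefferman \cite{Fe} for generic deep networks; see also \cite{VB}. For ReLU units, identification from the function together with the NTK is treated in \cite[Appendix C.5]{Bits}. These statements use the network on a continuum of inputs. Theorem \ref{t:weights} uses finitely many numbers attached to as few as nine inputs, whatever the width and depth.

\section{Main results}

\begin{assumption}\label{a:sigma}
The activation is $\sigma(z)=\tanh z$ or $\sigma(z)=1/(1+e^{-z})$.
\end{assumption}

Then $\sigma'=\varphi(\sigma)$, with $\varphi(h)=1-h^2$ or $\varphi(h)=h-h^2$. Let $\fG$ be the finite group generated by the permutations of the neurons within each hidden layer and, for tanh only, by the reversal of the signs of all weights entering and leaving one neuron. It acts on $\theta$ by isometries that preserve $f$, so it preserves all the kernels.

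\begin{assumption}\label{a:data}
We have $m\geq3$ and $d\geq 1$, and the inputs are generic. That is, they are linearly independent over $\bQ$, no two are orthogonal, and they avoid the zero set of a certain nonzero polynomial on $(\bR^d)^n$, which depends only on $\sigma,H,m,n,d$.
\end{assumption}

The polynomial is specified after Proposition \ref{p:rank}. Almost every data set satisfies Assumption \ref{a:data} for all widths and depths at once. No relation between $m$, $n$ and $d$ is required, and nothing is assumed about the spectrum of the NTK.

\begin{theorem}\label{t:deep}
Let $H\geq2$ and $n\geq9$. Under Assumptions \ref{a:sigma} and \ref{a:data}, the NTH closes rationally at the level
\begin{equation}\label{e:p}
p=2\lceil\log_{n-7}m\rceil+\fC_H,
\end{equation}
and
\begin{equation}\label{e:pstar}
2\log_nm<p_*\leq 2\lceil\log_{n-7}m\rceil+\fC_H .
\end{equation}
\end{theorem}

For $m\leq e^n$ the two logarithms differ by at most a universal constant, so \eqref{e:pstar} gives $p_*$ up to an additive constant that depends only on the depth. For instance, at the width $m=n^3$ that appears in \cite{HY}, the closure level is at least seven and is bounded independently of $n$.

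\begin{corollary}\label{c:ode}
In the setting of Theorem \ref{t:deep}, for almost every $\theta_0$ and every $y\in\bR^n$, the curve $K_t^{(\leq p)}=K^{(\leq p)}(\theta_t)$ solves the closed system
\begin{align}\begin{split}\label{e:closed}
\del_tK^{(r)}_{\al_1\cdots\al_r}&=-\frac1n\sum_{\beta}K^{(r+1)}_{\al_1\cdots\al_r\beta}\,(K^{(1)}_\beta-y_\beta),\qquad 1\leq r<p,\\
\del_tK^{(p)}_{\al_1\cdots\al_p}&=-\frac1n\sum_{\beta}\Phi_{\al_1\cdots\al_p\beta}\big(K^{(\leq p)}\big)\,(K^{(1)}_\beta-y_\beta)
\end{split}\end{align}
at all times $t\geq0$ at which the denominator of $\Phi$ is nonzero. The remaining times form a locally finite set that does not contain $0$. The curve is the only real analytic solution on $[0,\infty)$ with its initial value.
\end{corollary}

The system \eqref{e:closed} differs from the truncated NTH only in its last line. It stays exact for labels of any size, in particular for labels of size $\sqrt m$, which correspond to the feature learning scaling.

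The next theorem describes what these $p$ levels contain.

\begin{theorem}\label{t:weights}
In the setting of Theorem \ref{t:deep}, almost every $\theta$ has the following property. If $\tilde\theta$ is any parameter of the same architecture with $K^{(\leq p)}(\tilde\theta)=K^{(\leq p)}(\theta)$, then, after applying an element of $\fG$ to $\tilde\theta$,
\[
\tilde a=a,\qquad \tilde W^{(\ell)}=W^{(\ell)}\quad(2\leq\ell\leq H),\qquad \tilde W^{(1)}x_\al=W^{(1)}x_\al\quad(1\leq\al\leq n).
\]
\end{theorem}

If $n\geq d$, the last condition says that $\tilde W^{(1)}=W^{(1)}$. The infinitesimal form of this theorem rules out every smaller exact model, whether or not it is built from kernels.

\begin{corollary}\label{c:dim}
In the setting of Theorem \ref{t:deep}, let $\Pi$ be a smooth map from a nonempty open set of parameters to $\bR^k$. Suppose that every $f_\al$, and every derivative $(\nabla f_\beta\cdot\nabla)\Pi$, is a smooth function of $\Pi$. Then $k\geq N$.
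\end{corollary}

The hypothesis says that $\Pi(\theta_t)$ determines the outputs and obeys an autonomous equation for every choice of labels.

Shallow networks behave differently.

\begin{theorem}\label{t:shallow}
Let $H=1$ and $n\geq3$. Under Assumptions \ref{a:sigma} and \ref{a:data}, the NTH closes rationally at a level at most $\fC_nm^{1/(n+1)}$, and
\[
\tfrac14m^{1/(n+1)}\leq p_*\leq \fC_nm^{1/(n+1)} .
\]
\end{theorem}

With one hidden layer, each kernel is a sum over neurons of a polynomial in $n+1$ variables. Most of its exponentially many entries are then linear combinations of the others. With two hidden layers, the kernels contain products of large matrices that do not commute, and the order of the indices carries information.

Finally, the rationality of $\Phi$ comes from Assumption \ref{a:sigma}, but the value of the closure level persists for typical analytic activations.

\begin{corollary}\label{c:other}
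Let $\sigma_0:\bR\to\bR$ be real analytic. For all but countably many $s\in\bR$, the activation $(1-s)\sigma_0+s\tanh$ satisfies \eqref{e:pstar} for all $H\geq2$, $m\geq3$, $n\geq9$, $d\geq1$ and almost every data set.
\end{corollary}

\section{Technique overview}\label{s:overview}

We first make the hierarchy polynomial. Put $A^\ell=W^{(\ell)}/\sqrt m$ for $2\leq\ell\leq H$, $A^{H+1}=a^\top/\sqrt m$, $h^\ell_\al=\sqrt m\,x_\al^{(\ell)}$ and $G_{\al\beta}=m\,x_\al\cdot x_\beta$. Then $f_\al=A^{H+1}h^H_\al$. The backpropagated vectors are
\begin{equation}\label{e:g}
g^{H+1}_\al=1,\qquad g^\ell_\al=D^\ell_\al(A^{\ell+1})^\top g^{\ell+1}_\al,\qquad D^\ell_\al=\diag\varphi(h^\ell_\al).
\end{equation}
The operator $V_\beta=m\nabla f_\beta\cdot\nabla$ acts by
\begin{align}\begin{split}\label{e:V}
V_\beta A^\ell&=g^\ell_\beta(h^{\ell-1}_\beta)^\top\quad(2\leq \ell\leq H+1),\\
V_\beta h^1_\al&=G_{\al\beta}D^1_\al g^1_\beta,\qquad
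V_\beta h^\ell_\al=D^\ell_\al\,V_\beta(A^\ell h^{\ell-1}_\al)\quad(2\leq\ell\leq H).
\end{split}\end{align}
We now regard
\[
\bu=\big(A^2,\dots,A^{H+1};\ h^\ell_\al,\ \ell\in[H],\ \al\in[n]\big)\in\bC^M,\qquad M=(H-1)m^2+m+Hnm,
\]
as independent variables, and \eqref{e:V} as the definition of derivations of $\bC[\bu]$. Set
\[
\kappa_{\al_1\cdots\al_r}=V_{\al_r}\cdots V_{\al_2}(A^{H+1}h^H_{\al_1}),
\]
and let $\kappa_{\leq p}$ collect these polynomials for $r\leq p$. If $\bu(\theta)$ is the value of $\bu$ in the actual network, then
\begin{equation}\label{e:Kkappa}
K^{(r)}_{\al_1\cdots\al_r}(\theta)=m^{1-r}\kappa_{\al_1\cdots\al_r}(\bu(\theta)).
\end{equation}
In Appendix \ref{s:indep} we deduce from a theorem of Ax \cite{Ax} that no nonzero polynomial vanishes at all the points $\bu(\theta)$. A generic property may therefore be tested at any complex $\bu$, including points that come from no network. The central statement is the following.

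\begin{proposition}\label{p:rank}
Suppose that Assumption \ref{a:sigma} holds, that $m\geq3$, and that one of the following holds.
\begin{enumerate}
\item[(i)] $H\geq2$, $n\geq8$ and $p_0\geq2\lceil\log_\nu m\rceil+\fC_H$, where $\nu=2\lfloor n/2\rfloor-6$.
\item[(ii)] $H=1$, $n\geq3$ and $p_0\geq\fC_nm^{1/(n+1)}$.
\end{enumerate}
Then, for inputs outside the zero set of a nonzero polynomial, the Jacobian of $\bu\mapsto\kappa_{\leq p_0}(\bu)$ has rank $M$ at some point.
\end{proposition}

The last requirement in Assumption \ref{a:data} is that the inputs avoid this zero set, for the least admissible $p_0$. When $H\geq2$ we require the same of each subset of $n-1$ inputs.

For the proof we let the first layer dominate. Take all inputs equal, so that $G_{\al\beta}=s$. As $s\to\infty$, the derivation $V_\beta/s$ converges to
\begin{equation}\label{e:U}
U_\beta A^\ell=0,\qquad U_\beta h^1_\al=D^1_\al g^1_\beta,\qquad U_\beta h^\ell_\al=D^\ell_\al A^\ell\, U_\beta h^{\ell-1}_\al ,
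\end{equation}
and $s^{1-r}\kappa_{\al_1\cdots\al_r}$ converges coefficientwise to $\bar\kappa_{\al_1\cdots\al_r}=U_{\al_r}\cdots U_{\al_2}(A^{H+1}h^H_{\al_1})$. The samples remain distinct in this limit, because their variables $h_\al$ are independent. Every minor of the Jacobian is a polynomial in $\bu$ and the inputs. Hence \emph{it suffices to find one point at which $\bar\kappa_{\leq p_0}$ has rank $M$.}

The system \eqref{e:U} is the hierarchy of $n$ functions on $\bC^m$. In Appendix \ref{s:deep} we wire the last hidden layer along a tree with branching number $\nu$, in such a way that these functions have a common critical point. Near that point they are almost quadratic. Commutators of about $\log_\nu m$ of their Hessians reach every direction, so words of twice that length measure all second derivatives. For a purely quadratic model, the rest would be a version of the Hankel matrix argument of bilinear realization theory \cite{Is}. The difficulty is that many variations of the weights are invisible at quadratic order. To detect them, we arrange that three Hessians sum to the identity. Euler's identity then becomes a linear relation between kernels, and terms of higher degree violate it. Because the wiring is sparse, the violation shows up after a bounded number of additional levels.

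Appendix \ref{s:shallow} treats one hidden layer, where the tool is an identity for vector fields on a line. Appendix \ref{s:proofs} derives the main results. Full rank makes every kernel algebraic over the first $p_0$ levels, and one further level makes the dependence rational. For Theorem \ref{t:weights} we remove one input at a time. This shows that a second solution can depend on the weights only, and the NTK then forces it to be an isometry.

\section{Discussion and future directions}

At finite width the NTH is a finite system. For deep networks it has two regimes, separated by a bounded number of levels when $m\leq e^n$. Up to level $2\log_nm$ it has fewer unknowns than the network, and every closure, including that of \cite{HY}, is necessarily approximate. Shortly above that level it is exact, and it is the network itself in other coordinates.

Firstly, our closure is an existence statement. We give no formula for $\Phi$ and no bound on its degree or conditioning. The high order kernels are very small at large width, so Theorem \ref{t:weights} should not be read as a stable reconstruction method. It would be interesting to know whether extra levels buy stability.

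Secondly, the constant $\fC_H$ comes from Hilbert's basis theorem and we have not estimated it. Our construction also reserves up to seven samples for auxiliary purposes. We expect, but have not proved, that $p_*=2\log_nm+\OO(1)$ for every fixed $n\geq2$ and $H\geq2$.

Thirdly, our results cover generic data. Special configurations, such as orthogonal inputs, remain open. So does the case of a prescribed activation such as softplus, which Corollary \ref{c:other} reaches only after an arbitrarily small perturbation.

\appendix

\section{Independence Lemmas}\label{s:indep}

We use the following case of \cite[Theorem 3]{Ax}. Let $\psi_1,\dots,\psi_r$ be holomorphic functions on a connected open subset of $\bC^k$, linearly independent over $\bQ$ modulo constants. Then the transcendence degree of $\bC(\psi_1,\dots,\psi_r,e^{\psi_1},\dots,e^{\psi_r})$ over $\bC$ is at least $r$ plus the generic rank of the Jacobian of $(\psi_1,\dots,\psi_r)$.

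\begin{lemma}\label{l:ax}
Let $z_1,\dots,z_r$ be holomorphic functions of $\xi=(\xi_1,\dots,\xi_k)$ near a point, with values away from the poles of $\sigma$. Suppose that they are linearly independent over $\bQ$ modulo constants, and that each is a polynomial in $\xi,\sigma(z_1),\dots,\sigma(z_r)$. Then $\xi_1,\dots,\xi_k,\sigma(z_1),\dots,\sigma(z_r)$ are algebraically independent over $\bC$.
\end{lemma}

\begin{proof}
For all but countably many $c\in\bC$, the functions $c\xi_1,\dots,c\xi_k,z_1,\dots,z_r$ are linearly independent over $\bQ$ modulo constants. Together with their exponentials, they then generate a field of transcendence degree at least $(k+r)+k$. Every element of this field is algebraic over the field generated by the $2k+r$ functions $\xi_i$, $e^{c\xi_i}$, $\sigma(z_j)$. So these functions are algebraically independent.
\end{proof}

\begin{lemma}\label{l:dense}
Suppose that $x_1,\dots,x_n$ are linearly independent over $\bQ$. If $\mathsf R\in\bC[\bu]$ is nonzero, then $\mathsf R(\bu(\theta))\neq0$ for almost every real $\theta$.
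\end{lemma}

\begin{proof}
We show by induction on $\ell$ that the entries of $\theta$ and of $h^1_\al,\dots,h^\ell_\al$, $\al\in[n]$, are algebraically independent near $\theta=0$. The case $\ell=0$ is trivial. Assume the statement for $\ell-1$. The preactivations of the first layer, $(W^{(1)}x_\al)_i$, are linearly independent over $\bQ$ modulo constants. Those of the layers $2\leq k\leq\ell$ are the polynomials $\sum_jA^k_{ij}h^{k-1}_{\al,j}$. They share no monomial with each other or with the first layer. Lemma \ref{l:ax} therefore gives the statement for $\ell$. Hence $\mathsf R(\bu(\theta))$ is a nonzero real analytic function, and its zero set is null.
\end{proof}

\begin{lemma}\label{l:peel}
Let $\Bbbk$ be a field containing $\bC$. Let $A^2,\dots,A^{H+1}$ be matrices over $\Bbbk$ with no zero column, and let $h^0,\dots,h^H$ be vectors of indeterminates. Define $D^\ell$ and $g^\ell$ by \eqref{e:g}. For matrices $\dot A^\ell$ and vectors $\dot b^\ell$ over $\Bbbk$, set
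\begin{equation}\label{e:zdot}
\dot z^1=\dot A^1h^0+\dot b^1,\qquad \dot z^{\ell+1}=\dot A^{\ell+1}h^\ell+\dot b^{\ell+1}+A^{\ell+1}D^\ell\dot z^\ell .
\end{equation}
If $\dot z^\ell=0$, then $\dot A^k=0$ and $\dot b^k=0$ for all $k\leq\ell$. In particular, the polynomials $g^\ell_i$ and $g^\ell_ih^{\ell-1}_j$, $1\leq\ell\leq H+1$, are linearly independent over $\Bbbk$.
\end{lemma}

\begin{proof}
The case $\ell=1$ is clear. The vector $\dot z^\ell$ does not involve $h^\ell$. So the coefficient of $(h^\ell_j)^2$ in $\dot z^{\ell+1}$ is $-\dot z^\ell_j$ times the $j$-th column of $A^{\ell+1}$. Thus $\dot z^{\ell+1}=0$ implies $\dot z^\ell=0$, and then $\dot A^{\ell+1}=0$ and $\dot b^{\ell+1}=0$. The first claim follows by induction. The second follows from $\dot z^{H+1}=\sum_\ell g^\ell\cdot(\dot A^\ell h^{\ell-1}+\dot b^\ell)$.
\end{proof}

\section{Rank Estimates for Deep Networks}\label{s:deep}

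In this section we prove Proposition \ref{p:rank}(i).

For an $n$-tuple $F=(F_\al)$ of holomorphic functions of $\zeta\in\bC^m$, define
\[
\cK_\al[F]=F_\al,\qquad \cK_{\al_1\cdots\al_r\beta}[F]=\nabla F_\beta\cdot\nabla\cK_{\al_1\cdots\al_r}[F].
\]
We apply this to networks with shared weights and a separate set of biases for each sample:
\begin{equation}\label{e:aux}
h^0_\al=\zeta,\qquad h^\ell_\al=\sigma(A^\ell h^{\ell-1}_\al+b^\ell_\al)\quad(1\leq\ell\leq H),\qquad F_\al=A^{H+1}h^H_\al .
\end{equation}
If $A^1=I$, then $\nabla F_\beta=g^1_\beta$, and $\nabla F_\beta\cdot\nabla$ acts on the functions $h^\ell_\al(\zeta)$ by the rule \eqref{e:U}. Hence $\cK_{\leq p_0}[F](\zeta)$ is the value of $\bar\kappa_{\leq p_0}$ at the point $(A,h(\zeta))$. It suffices to find a point $\zeta$ and parameters at which the map
\begin{equation}\label{e:goal}
(A^2,\dots,A^{H+1},b)\mapsto\cK_{\leq p_0}[F](\zeta),\qquad A^1=I,
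\end{equation}
which has $M$ arguments, has rank $M$.

\textbf{The tree.} For $1\leq j\leq\lfloor m/2\rfloor$, define the \emph{block}
\[
E_j=\{\pi(j),2j,2j+1\}\cap[m],\qquad \pi(j)=1+\lceil2(j-1)/\nu\rceil<2j .
\]
We call $2j$ and $2j+1$ children of $\pi(j)$. This makes $[m]$ a tree with root $1$. The root lies only in $E_1=\{1,2,3\}$, and each vertex has at most $\nu$ children. By induction on $r\geq1$, every vertex $i\leq1+2\nu^{r-1}$ has depth at most $r$. So we can fix an odd integer
\[
k\leq\lceil\log_\nu m\rceil+2
\]
that bounds all depths. Put $E(1)=\{1\}$ and $E(i)=E_{\lfloor i/2\rfloor}$ for $i\geq2$. Since the parent is the least element of a block,
\begin{equation}\label{e:block}
\text{if $i'<i$ lie in a common block, then this block is $E(i)$.}
\end{equation}
The vectors $\mathbf 1_{E_j}$ are linearly independent, because $2j$ lies in $E_j$ and in no earlier block. Going through the blocks in order, we choose a coloring $\chi:[m]\to\{1,2,3\}$ that is injective on each block. Finally, let $B=\sum_j\mathbf 1_{E_j}\mathbf 1_{E_j}^\top$.

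\textbf{The network.} Take $A^1=\dots=A^{H-1}=I$. Divide the neurons of layer $H$ into $\lfloor m/2\rfloor$ groups of size two or three. The $s$-th neuron of group $j$ receives the row $\sqrt s\,\mathbf 1_{E_j}^\top$ of $A^H$ and an output weight $c_{js}\neq0$, where
\[
\sum_sc_{js}\sqrt s=0,\qquad \sigma''(1)\sum_sc_{js}s=1 .
\]
Such weights exist because $\sigma''(1)\neq0$ and any two of the vectors $(\sqrt s,s)$ are linearly independent. Given $b^1_\al$, choose the other biases so that all preactivations in layers $2,\dots,H$ equal $1$ at $\zeta=0$. Write $Y_{i\al}(\zeta_i)=h^{H-1}_{\al,i}(\zeta)-h^{H-1}_{\al,i}(0)$. Then
\[
F_\al(\zeta)=\sum_j\sum_sc_{js}\,\sigma\Big(1+\sqrt s\sum_{i\in E_j}Y_{i\al}(\zeta_i)\Big)=F_\al(0)+Q_\al(\zeta)+\OO(|\zeta|^3),
\]
where
\[
Q_\al(\zeta)=\tfrac12\zeta^\top S_\al\zeta,\qquad S_\al=\Delta_\al B\Delta_\al,\qquad \Delta_\al=\diag(\delta_{i\al})_{i\in[m]},
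\]
and $\delta_{i\al}=\sigma'(b^1_{\al,i})\sigma'(1)^{H-2}$. The function $\sigma'$ takes every nonzero complex value, so the $\delta_{i\al}$ may be any nonzero numbers.

Let $\mathsf O$ be the orthogonal $3\times3$ matrix with diagonal entries $1/3$ and all other entries $-2/3$. Let $\lambda_1,\dots,\lambda_m$ be positive and linearly independent over $\bQ$. For $s=1,2,3$ and $\beta\geq7$ we set
\[
\delta_{is}=\mathsf O_{\chi(i)s}/\sqrt{B_{ii}},\qquad \delta_{i,3+s}=\sqrt{\lambda_i}\,\delta_{is},\qquad \delta_{1\beta}=\eta,\qquad \delta_{i\beta}=i^\beta\quad(i\geq2),
\]
with $\eta\neq0$ to be chosen. If $i\neq i'$ and $B_{ii'}\neq0$, then $\chi(i)\neq\chi(i')$. Therefore
\begin{equation}\label{e:sum}
S_1+S_2+S_3=I,\qquad S_4+S_5+S_6=\Lambda:=\diag(\lambda_i).
\end{equation}

A \emph{commutator of length $r$} is an iterated commutator of $r$ of the matrices $S_\al$, with repetitions allowed. It is a symmetric matrix when $r$ is odd.

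\begin{lemma}\label{l:frame}
There are $\eta\neq0$, a point $\zeta_*$ with no zero coordinate, and commutators $X_1,\dots,X_m$ of odd length at most $k$, such that $X_1\zeta_*,\dots,X_m\zeta_*$ is a basis of $\bC^m$.
\end{lemma}

\begin{proof}
Being a basis is an open condition on $(\eta,\zeta_*)$, so we may verify it at $\eta=0$ and $\zeta_*=\sfe_1$. Let $\cU_r$ be the span of the $\sfe_i$ whose depth lies between $1$ and $r$. We show for odd $r$ that the vectors $X\sfe_1$, with $X$ of odd length at most $r$, span a space containing $\sfe_1$ and $\cU_r$.

For $s=1,2,3$ we have $S_s\sfe_1=\delta_{1s}\sum_{i\leq3}\delta_{is}\sfe_i$, and the matrix $(\delta_{is})_{i,s\leq3}$ is invertible. This is the case $r=1$.

Let $\mathfrak h$ be the span of $\Lambda-\lambda_1I$ and of the $S_\beta$ with $\beta\geq7$. By \eqref{e:sum} it lies in the span of the $S_\al$, and it annihilates $\sfe_1$. We have $(\Lambda-\lambda_1I)\cU_r=\cU_r$. For a vertex $i$ of depth $r\geq1$,
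\[
S_\beta\sfe_i\equiv i^\beta\sum_{c\text{ child of }i}c^\beta\sfe_c\pmod{\cU_r}.
\]
There are at most $\nu$ children and at least $\nu$ consecutive exponents $\beta$. By the Vandermonde determinant, the span of $\mathfrak h\,\cU_r$ contains $\cU_{r+1}$. For $Z,Z'\in\mathfrak h$ we have $[Z,[Z',X]]\sfe_1=ZZ'X\sfe_1$. This gives the step from $r$ to $r+2$, and the case $r=k$ is the lemma.
\end{proof}

We fix this $\eta$, which fixes the network. Consider a first order variation $(\dot A^1,\dots,\dot A^{H+1},\dot b)$ of its parameters, in which we now allow $A^1$ to vary as well. Let $\dot F=(\dot F_\al)$ be the resulting variation of \eqref{e:aux}. Call a monomial in $\zeta$ \emph{admissible} if all its variables, with at most one exception, lie in a single block.

\begin{lemma}\label{l:jets}
The Taylor series of each $\dot F_\al$ at $0$ contains only admissible monomials. There is an integer $q\geq2$, depending only on $H$, with the following property: if no $\dot F_\al$ has a nonzero Taylor coefficient of degree at most $q$, then the variation of the parameters is zero.
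\end{lemma}

\begin{proof}
Fix $\al$ and omit it. The function $\dot F$ is a linear combination of the $h^H_i$, and of the $g^\ell_i$ and $g^\ell_ih^{\ell-1}_l$ with $\ell\leq H$. Each $h^H_i$ and each $g^\ell_i$ is a sum of functions of single blocks, and $h^{\ell-1}_l$ depends only on $\zeta_l$. This proves the first claim.

Next suppose that $\dot F\equiv0$. For $\ell<H$ the preactivations of layer $\ell$ are the entries of $h^{\ell-1}$, up to constants. Those of layer $H$ are $\sqrt s\,\mathbf 1_{E_j}\cdot h^{H-1}$, up to constants. The vectors $\mathbf 1_{E_j}$ are linearly independent, and $1,\sqrt2,\sqrt3$ are linearly independent over $\bQ$. Applying Lemma \ref{l:ax} one layer at a time, we find that the entries of $h^0,\dots,h^H$ are algebraically independent. Since $\dot F=\dot z^{H+1}$, with $\dot b^{H+1}=0$, Lemma \ref{l:peel} shows that all $\dot A^\ell$ and all $\dot b^\ell_\al$ vanish.

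It remains to find $q$ such that vanishing to order greater than $q$ implies $\dot F\equiv0$. An admissible monomial has at most four variables. So it suffices to show that $\dot F$ vanishes on each line $\zeta=\tau v$, where $v$ is supported on a set $\mathcal I$ of at most four indices. On such a line, every nonconstant $h^\ell_i$ is among the functions
\[
h^\ell_i\quad(i\in \mathcal I,\ 0\leq\ell<H),\qquad \sigma\Big(1+\sqrt s\sum_{i\in \mathcal J}Y_i\Big)\quad(\mathcal J\subset \mathcal I,\ s\leq3).
\]
There are at most $4H+48$ of them. As functions of $\tau$ they solve an autonomous polynomial differential equation of degree at most $2H$, and $\dot F$ is a polynomial in them of degree at most $2H+1$.

Consider the general equation and the general polynomial with this dimension and these degrees. The derivatives of the polynomial along the solution, at $\tau=0$, are universal polynomials in the coefficients and the initial point. By Hilbert's basis theorem, the ideal that they generate is generated by those of order at most some $q=q(H)$. If these vanish, then all derivatives vanish.
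\end{proof}

Let $\cP$ be the span of the admissible monomials of degree at most $q$. The rank is nondecreasing in $p_0$, so we may take
\[
p_0=2k+2+\binom{q+6}6 .
\]
Write $\cK'[F;P]=\frac{d}{d\tau}\big|_{\tau=0}\cK_{\leq p_0}[F+\tau P]$. The next lemma says that, for the quadratic model $Q=(Q_\al)$, the only invisible perturbations in $\cP^n$ are the rotations around $\zeta_*$.

\begin{lemma}\label{l:rigid}
If $P\in\cP^n$ and $\cK'[Q;P](\zeta_*)=0$, then there is an antisymmetric matrix $\Omega$ such that $P_\al(\zeta)=\zeta^\top S_\al\Omega(\zeta-\zeta_*)$ for all $\al$.
\end{lemma}

\begin{proof}
For a matrix $X$ let $\hat X=(X\zeta)\cdot\nabla$. Then $\hat S_\al=\nabla Q_\al\cdot\nabla$ and $[\hat X,\hat Z]=-\widehat{[X,Z]}$. Hence $\hat X_i$ is a linear combination of words of length at most $k$ in the $\hat S_\al$. By \eqref{e:sum}, $\hat I$ and $\hat\Lambda$ are sums of single letters. A dot denotes the derivative at $\tau=0$.

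\emph{Step 1: relations persist.} Let $R^\tau$ be a fixed linear combination of entries of $\cK_{\leq2}[Q+\tau P]$. We claim that
\begin{equation}\label{e:persist}
R^0\equiv0\ \text{ and }\ \dot R\in\cP\quad\Longrightarrow\quad\dot R\equiv0 .
\end{equation}
Apply to $R^\tau$ a word of length at most $p_0-2$ in the operators $\nabla(Q_\al+\tau P_\al)\cdot\nabla$. The result is a combination of entries of $\cK_{\leq p_0}[Q+\tau P]$. Differentiating in $\tau$ and using $R^0\equiv0$, we see that the same word in the $\hat S_\al$, applied to $\dot R$, vanishes at $\zeta_*$. In particular, for $0\leq s<\binom{q+6}6$, the functions $\hat\Lambda^s\dot R$, $\hat X_i\hat\Lambda^s\dot R$ and $\hat X_i\hat X_j\hat\Lambda^s\dot R$ vanish at $\zeta_*$. By Lemma \ref{l:frame}, so do all partial derivatives of $\hat\Lambda^s\dot R$ of order at most two.

Suppose that $\dot R\not\equiv0$. It vanishes at $\zeta_*$, so it is not constant. Let $i$ be the largest index of a variable occurring in it. If every monomial of $\dot R$ that contains $\zeta_i$ has all its variables in $E(i)$, put $\mathsf D=\del_i$. Otherwise let $j$ be the largest index outside $E(i)$ that occurs in such a monomial, and put $\mathsf D=\del_i\del_j$.

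In the second case, suppose that a monomial of $\dot R$ contains $\zeta_i$, $\zeta_j$ and $\zeta_l$, where $l\notin E(i)$ and $l\neq j$. Then $l<j<i$. By admissibility, two of these indices share a block. By \eqref{e:block} they must be $l$ and $j$, and $l\in E(j)$. So in both cases the monomials $c_\gamma\zeta^\gamma$ of $\dot R$ that survive $\mathsf D$ involve at most six variables in total. There is at least one of them, and there are at most $\binom{q+6}6$. They satisfy
\[
\sum_\gamma(\lambda\cdot\gamma)^s\,c_\gamma\,(\mathsf D\zeta^\gamma)(\zeta_*)=0,\qquad 0\leq s<\binom{q+6}6 .
\]
The numbers $\lambda\cdot\gamma$ are distinct, and $(\mathsf D\zeta^\gamma)(\zeta_*)\neq0$. The Vandermonde determinant gives a contradiction, which proves \eqref{e:persist}.

\emph{Step 2: the perturbation is quadratic.} Put $P_0=P_1+P_2+P_3$, $S_0=I$ and $Q_0=Q_1+Q_2+Q_3=\zeta\cdot\zeta/2$. For $0\leq\al\leq n$, consider
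\[
R^\tau_\al=\nabla(Q_0+\tau P_0)\cdot\nabla(Q_\al+\tau P_\al)-2(Q_\al+\tau P_\al).
\]
Euler's identity gives $R^0_\al\equiv0$, and
\[
\dot R_\al=(\hat I-2)P_\al+\nabla P_0\cdot S_\al\zeta .
\]
The operator $\hat I$ multiplies each monomial by its degree. Thus $\dot R_0=2(\hat I-1)P_0$ lies in $\cP$, and \eqref{e:persist} gives $P_0=v\cdot\zeta$ for some vector $v$. Now every $\dot R_\al$ lies in $\cP$, and \eqref{e:persist} gives
\begin{equation}\label{e:Pquad}
P_\al=\tfrac12\zeta^\top\dot S_\al\zeta+v^\top S_\al\zeta,\qquad \dot S_1+\dot S_2+\dot S_3=0,
\end{equation}
for some symmetric matrices $\dot S_\al$.

\emph{Step 3: the perturbation is a rotation.} By \eqref{e:Pquad}, the kernels of $Q+\tau P$ at $\zeta_*$ agree, up to $\OO(\tau^2)$, with the kernels of the quadratic forms with matrices $S_\al+\tau\dot S_\al$ at the point $\xi=\zeta_*+\tau v$. The first three of these forms still sum to $Q_0$. In this step, $S_\al$ and all commutators are evaluated on the perturbed matrices.

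For symmetric $X$ and any $Z$ we have $\hat XQ_0(\xi)=\xi\cdot X\xi$ and $\hat Z\hat XQ_0(\xi)=2(Z\xi)\cdot(X\xi)$. Moreover,
\begin{align*}
\tfrac12\hat S_\al\hat X_i\hat X_jQ_0(\xi)
&=(X_iS_\al\xi)\cdot(X_j\xi)+(X_jS_\al\xi)\cdot(X_i\xi)\\
&=2(X_i\xi)^\top S_\al(X_j\xi)+([X_i,S_\al]\xi)\cdot(X_j\xi)+([X_j,S_\al]\xi)\cdot(X_i\xi).
\end{align*}
Let $\Xi$ be the matrix with columns $X_1\xi,\dots,X_m\xi$. These identities express the entries of $\Xi^\top\Xi$, $\Xi^\top\xi$ and $\Xi^\top S_\al\Xi$ as fixed linear combinations of kernels of level at most $2k+2$. So their derivatives at $\tau=0$ vanish. With $\Omega=-\dot\Xi\,\Xi^{-1}$, the three resulting equations read
\[
\Omega^\top=-\Omega,\qquad v=-\Omega\zeta_*,\qquad \dot S_\al=S_\al\Omega-\Omega S_\al .
\]
Inserting them into \eqref{e:Pquad} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rank}(i)]
Let $\mathcal S$ be the space of the variations $\dot F$ for which $\dot A^1$ is antisymmetric. By Lemma \ref{l:jets}, it has dimension $M+\binom m2$. Choose a basis $(\phi^i)$ adapted to the filtration of $\mathcal S$ by the order of vanishing at $0$. Let $P^i$ be the lowest nonzero homogeneous part of the tuple $\phi^i$, and let $r_i$ be its degree. The $P^i$ are linearly independent, and they lie in $\cP^n$ by Lemma \ref{l: jets}.

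Put $F^\varepsilon(\zeta)=\varepsilon^{-2}F(\varepsilon\zeta)$. By induction on the level, $\cK[F^\varepsilon](\zeta)=\varepsilon^{-2}\cK[F](\varepsilon\zeta)$, for any tuple $F$. The linearization $\cK'[F;\cdot]$ depends on $F$ only through its derivatives. For our network, $\nabla F^\varepsilon\to\nabla Q$ locally uniformly as $\varepsilon\to0$. Consequently
\[
\varepsilon^{-r_i}\cK'[F;\phi^i](\varepsilon\zeta_*)=\cK'\big[F^\varepsilon;\varepsilon^{-r_i}\phi^i(\varepsilon\,\cdot)\big](\zeta_*)\longrightarrow\cK'[Q;P^i](\zeta_*).
\]
By Lemma \ref{l:rigid}, the linear relations among the limit vectors form a space of dimension at most $\binom m2$. So these vectors span a space of dimension at least $M$. Hence, for small $\varepsilon\neq0$, the linear map $\dot F\mapsto\cK'[F;\dot F](\varepsilon\zeta_*)$ has rank at least $M$ on $\mathcal S$.

Composing $F$ with a rotation around $\varepsilon\zeta_*$ does not change the kernels at that point. Thus the variation $\dot A^1=\Omega$, $\dot b^1_\al=-\varepsilon\Omega\zeta_*$ is mapped to zero for every antisymmetric $\Omega$. Subtracting such variations, we see that the full image is already attained with $\dot A^1=0$. So \eqref{e:goal} has rank $M$ at $\zeta=\varepsilon\zeta_*$. Finally, $p_0\leq2\lceil\log_\nu m\rceil+6+\binom{q+6}6$, and $q$ depends only on $H$.
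\end{proof}

\section{Rank Estimates for Shallow Networks}\label{s:shallow}

In this section we prove Proposition \ref{p:rank}(ii).

For $H=1$, the derivations \eqref{e:U} act on each neuron separately, and $\bar\kappa$ is the sum over the neurons of the kernels of a single neuron. We only use levels $r\geq2$. For these, the substitution $h\mapsto(1+h)/2$ turns the sigmoid kernels into nonzero multiples of the tanh kernels, so we may assume $\sigma=\tanh$. One neuron has the variables $(a,h_1,\dots,h_n)$ and the outputs $ah_\al$, and
\[
U_\beta=aD_\beta\,\del,\qquad D_\al=1-h_\al^2,\qquad \del=\sum_\al D_\al\frac{\del}{\del h_\al}.
\]
We identify the derivation $u\del$ with the polynomial $u$, so that $[u,w]=u\del w-w\del u$. Let $\cL_r$ be the span of the brackets of at most $r$ of the elements $aD_\beta$, and let $\cL=\bigcup_r\cL_r$.

We need a classical identity for vector fields on a line (see \cite{Ra}). With $\Wr(u_1,u_2,u_3)=\det(\del^{i-1}u_j)_{i,j\leq3}$, it reads
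\begin{equation}\label{e:wr}
\sum_{\omega\in\mathfrak S_3}\operatorname{sgn}(\omega)\,[u_{\omega(1)},[u_{\omega(2)},[u_{\omega(3)},w]]]=-2\Wr(u_1,u_2,u_3)\,w .
\end{equation}
Both sides are multilinear differential expressions with constant coefficients, so it suffices to test $u_i=e^{k_iz}$ and $w=e^{lz}$. The left side then gives the antisymmetrization, in $k_1,k_2,k_3$, of the cubic
\[
(l-k_3)(l+k_3-k_2)(l+k_3+k_2-k_1).
\]
This is a constant multiple of the Vandermonde determinant, and setting $l=0$ shows that the constant is $-2$.

Let $\cR$ be the unital algebra generated by the Wronskians of triples from $\cL$. By \eqref{e:wr}, each $\rho\in\cR$ satisfies $\rho\cL_r\subset\cL_{r+C}$ for all $r$, with $C$ depending only on $\rho$.

\begin{lemma}\label{l:trdeg}
The algebra $\cR$ contains $n+1$ algebraically independent elements.
\end{lemma}

\begin{proof}
Let $\bE$ be the field of the elements of $\bC(a,h)$ that are algebraic over the fraction field of $\cR$. For $u\in\cL$ and $\rho\in\cR$ we have $\Wr(u,\rho u,\rho^2u)=2(u\del\rho)^3$. Hence $U_\beta\cR\subset\bE$. Differentiating minimal polynomials, we obtain $U_\beta\bE\subset\bE$.

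The element
\[
\rho=\Wr(aD_1,aD_2,aD_3)=-12a^3D_1D_2D_3(h_2-h_1)(h_3-h_1)(h_3-h_2)
\]
satisfies $\del\rho=-4(h_1+h_2+h_3)\rho\neq0$. So $D_\al/D_1=U_\al\rho/U_1\rho\in\bE$. For $\al\neq1$, two successive logarithmic derivatives along $U_1$ show that $aD_1(h_\al-h_1)$ and $aD_1(h_\al+3h_1)$ lie in $\bE$. Thus $aD_1h_1$ and $c_\al=h_\al/h_1$ lie in $\bE$. The equation $D_\al/D_1=(1-c_\al^2h_1^2)/(1-h_1^2)$ can be solved for $h_1^2$, since $c_\al^2\neq1$. Therefore $h_1$, all $h_\al$, and $a$ lie in $\bE$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rank}(ii)]
Fix $\varrho=(\rho_0,\dots,\rho_n)$ as in Lemma \ref{l:trdeg}, and put $\psi=U_1(ah_1)=a^2D_1^2$. If $P$ is a polynomial of degree at most $r$, then $P(\varrho)aD_1\in\cL_{1+\fC_nr}$. Applying this derivation to $ah_1$, we see that $\psi P(\varrho)$ is a linear combination of one-neuron kernels with levels between $2$ and $2+\fC_nr$.

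There is an open set on which $\psi\neq0$ and which $\varrho$ maps biholomorphically onto a polydisc. Choose in this polydisc a product grid with $s=\lceil m^{1/(n+1)}\rceil$ points on each axis. Place the $m$ neurons at the preimages of distinct grid points. By tensor product Hermite interpolation, a polynomial $P$ of degree at most $2s-1$ in each variable can take arbitrary values and gradients on the grid. So the differentials of $\psi P(\varrho)$ at the $m$ neurons can be prescribed independently. Hence $\bar\kappa_{\leq p_0}$ has rank $m(n+1)=M$ as soon as $p_0\geq2+\fC_n(n+1)(2s-1)$.
\end{proof}

\section{Proof of the Main Results}\label{s:proofs}

Let $p_0$ be the least level allowed in Proposition \ref{p:rank}. By that proposition and Lemma \ref{l:dense}, the Jacobian of $\kappa_{\leq p_0}$ is injective at $\bu(\theta)$ for almost every $\theta$. The map $\theta\mapsto\bu(\theta)$ has the same rank as $\theta\mapsto((W^{(1)}x_\al)_\al,A^2,\dots,A^{H+1})$. This rank is $N$, once we include a maximal minor of the data matrix as a factor in the polynomial of Assumption \ref{a:data}. Hence
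\begin{equation}\label{e:rankN}
K^{(\leq p_0)}\text{ has rank $N$ at almost every $\theta$.}
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:dim}]
By \eqref{e:defK} and induction on the level, every kernel is a smooth function of $\Pi$ on the given open set. By \eqref{e:rankN}, $\Pi$ has rank at least $N$ at some point.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:deep} and \ref{t:shallow}]
Let $\bK_r=\bR(\kappa_{\leq r})$, so that $V_\beta\bK_r\subset\bK_{r+1}$. By Proposition \ref{p:rank} and the Jacobian criterion, $\bR(\bu)$ is algebraic over $\bK_{p_0}$. Let $\phi\in\bK_{p_0+1}$ have the minimal polynomial $\sum_jc_jT^j$ over $\bK_{p_0}$. Differentiating $\sum_jc_j\phi^j=0$ gives
\[
V_\beta\phi=-\frac{\sum_j(V_\beta c_j)\phi^j}{\sum_jjc_j\phi^{j-1}}\in\bK_{p_0+1}.
\]
So $\bK_{p_0+1}$ is stable under every $V_\beta$, and it contains all the kernels. In particular, for each $p>p_0$, the kernels of level $p+1$ are rational functions of $\kappa_{\leq p}$, with a common denominator that is a nonzero polynomial in $\bu$. By \eqref{e:Kkappa} and Lemma \ref{l:dense}, the NTH closes rationally at level $p$. Since $\nu\geq n-7$, this proves the upper bounds.

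Conversely, suppose that the NTH closes at level $p$ on some open set. There, by \eqref{e:defK} and induction, every kernel is a smooth function of $K^{(\leq p)}$. By \eqref{e:rankN}, the entries of $K^{(\leq p)}$ span a space of functions of dimension at least $N$.

Let $H\geq2$ and $n\geq9$. The kernels are symmetric in their first two indices, so there are at most $n+\frac{n+1}{2n}\sum_{r=2}^pn^r\leq n^p$ distinct entries. Thus $n^p\geq N>m^2$.

Let $H=1$. By \eqref{e:V}, each $V_\beta$ acts on the neurons separately and raises degrees by at most four. Each entry of $\kappa_{\leq p}$ is therefore the sum, over the neurons, of one polynomial of degree at most $4p-2$ in $n+1$ variables. Thus $(4p)^{n+1}\geq N\geq m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ode}]
The flow exists for all $t\geq0$, because $\int_0^t|\del_s\theta_s|^2ds\leq L(\theta_0)$, and it is real analytic in $t$. After clearing the denominator, \eqref{e:close} holds for every $\theta$ by continuity. For almost every $\theta_0$ the denominator is nonzero at $t=0$. Being analytic in $t$, it then has a locally finite set of zeros, and \eqref{e:closed} holds at all other times. Two solutions with the same initial value agree near $t=0$. If both are analytic, they agree everywhere.
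\end{proof}

\begin{proof}[Proof of Corollary \ref{c:other}]
Fix $H,m,n,d$. Each $N\times N$ minor of the Jacobian of $K^{(\leq p_0)}$ is jointly analytic in $s$, the inputs and $\theta$. By \eqref{e:rankN}, one of them is not identically zero at $s=1$. So it is identically zero for at most countably many $s$. For all other $s$, \eqref{e:rankN} holds for almost every data set. The proof of the lower bound used nothing else. For the upper bound, all kernels are functions of $N$ linear coordinates of $\theta$. By the inverse function theorem, these coordinates are locally smooth functions of $K^{(\leq p_0)}$. Finally, take the union of the exceptional sets of $s$ over all $H,m,n,d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:weights}]
Let $\bF=\bC(\bu)$, with algebraic closure $\bar\bF$, and let $\bK=\bC(\kappa_{\leq p})$. We have shown that $\bF$ is a finite extension of $\bK$, and that $\bK$ contains all the kernels and is stable under the $V_\beta$. The group $\fG$ acts linearly on $\bu$ and fixes $\bK$. We prove below that
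\begin{equation}\label{e:galois}
\text{every embedding $\bF\to\bar\bF$ that fixes $\bK$ is given by an element of $\fG$.}
\end{equation}

Let us first conclude from this. By \eqref{e:galois}, every $\fG$-invariant polynomial lies in $\bK$. Choose finitely many invariant polynomials $\mathsf I_s$ that separate the orbits of the finite group $\fG$. Then there are polynomial identities $\mathsf Q(\kappa_{\leq p})\,\mathsf I_s=\mathsf P_s(\kappa_{\leq p})$, with $\mathsf Q(\kappa_{\leq p})\not\equiv0$. By Lemma \ref{l:dense}, $\mathsf Q(\kappa_{\leq p})$ is nonzero at $\bu(\theta)$ for almost every $\theta$. If $\tilde\theta$ has the same kernels as such a $\theta$, then each $\mathsf I_s$ takes the same value at $\bu(\tilde\theta)$ and $\bu(\theta)$. So these two points lie in one orbit. Since $\sigma$ is injective on $\bR$, this is the theorem.

Now let $\phi\mapsto\tilde\phi$ be an embedding as in \eqref{e:galois}. The entries of $\tilde\bu$ are algebraically independent. Derivations extend uniquely to algebraic extensions, and the $V_\beta$ preserve $\bK$. So the embedding commutes with the $V_\beta$, and $\tilde\bu$ also satisfies \eqref{e:V}. We use repeatedly that an element of $\bar\bF$ is algebraic over the field of some of the variables if and only if its partial derivatives in the other variables vanish. Let $A=(A^2,\dots,A^{H+1})$, and let $\Bbbk\subset\bar\bF$ be the algebraic closure of $\bC(A)$.

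\emph{Step 1: removing one input.} Fix $\gamma\in[n]$. The kernels that do not carry the index $\gamma$ form the hierarchy of the other $n-1\geq8$ inputs. They do not involve $h_\gamma$, and the embedding fixes them. By Proposition \ref{p:rank}, $A$ and the $h_\al$ with $\al\neq\gamma$ are algebraic over the field that they generate. The same is then true of $\tilde A$ and $\tilde h_\al$, which therefore do not depend on $h_\gamma$. As $\gamma$ is arbitrary, $\tilde A$ has entries in $\Bbbk$, and $\tilde h_\al$ is algebraic over $\Bbbk(h_\al)$.

\emph{Step 2: the map $A\mapsto\tilde A$ is an isometry.} Let $\Gamma_\beta=V_\beta A$, viewed as one long vector, and let $J=\del\tilde A/\del A$. By Step 1,
\begin{equation}\label{e:Gamma}
\tilde\Gamma_\beta=J\Gamma_\beta .
\end{equation}
By Lemma \ref{l:peel}, the entries of $(g^1_\beta,\Gamma_\beta)$ are linearly independent over the algebraic closure of $\Bbbk(h_\al:\al\neq\beta)$.

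For $\al\neq\beta$ we have $G_{\al\beta}\tilde D^1_\al\tilde g^1_\beta=V_\beta\tilde h^1_\al$. By Step 1, the chain rule and \eqref{e:V}, the right side is linear in $(g^1_\beta,\Gamma_\beta)$, with coefficients that depend only on $A$ and $h_\al$. Since $G_{\al\beta}\neq0$, we obtain
\[
\tilde g^1_\beta=\mathsf L_\beta g^1_\beta+\mathsf N_\beta\Gamma_\beta ,
\]
with matrices that depend only on $A$ and $h_\al$. By linear independence, another choice of $\al$ gives the same matrices. So their entries lie in $\Bbbk$.

The embedding fixes the NTK
\[
\kappa_{\beta\gamma}=G_{\beta\gamma}\,g^1_\beta\cdot g^1_\gamma+\Gamma_\beta\cdot\Gamma_\gamma .
\]
For $\beta\neq\gamma$, the products of the entries of $(g^1_\beta,\Gamma_\beta)$ with those of $(g^1_\gamma,\Gamma_\gamma)$ are linearly independent over $\Bbbk$. Comparing coefficients gives
\[
\mathsf L_\beta^\top\mathsf L_\gamma=I,\qquad \mathsf L_\beta^\top\mathsf N_\gamma=0,\qquad G_{\beta\gamma}\mathsf N_\beta^\top\mathsf N_\gamma+J^\top J=I .
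\]
Hence $\mathsf N_\gamma=0$ and $J^\top J=I$. Since $n\geq3$, all the $\mathsf L_\beta$ equal one orthogonal matrix $\mathsf L$, and
\begin{equation}\label{e:L}
\tilde g^1_\beta=\mathsf Lg^1_\beta .
\end{equation}
The tensor $\del_i\del_j\tilde A\cdot\del_l\tilde A$ is symmetric in $i,j$. By $J^\top J=I$ it is antisymmetric in $j,l$, so it vanishes. Therefore $J$ is constant, and $\tilde A-JA$ is constant as well.

\emph{Step 3: descending through the layers.} For $\ell=H,\dots,1$ we prove the following statement, composing the embedding with elements of $\fG$ when necessary. Steps 1 and 2 apply to each new embedding.

\begin{quote}
$(\mathrm I_\ell)$\quad We have $\tilde A^r=A^r$ for $r\geq\ell+2$, and $\tilde h^r_\al=h^r_\al$ for $r\geq\ell+1$. Moreover, $\tilde A^{\ell+1}=A^{\ell+1}O^\top+C$ and $\tilde h^\ell_\al=Oh^\ell_\al$ for all $\al$, where $O$ and $C$ are constant and $O$ is orthogonal.
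\end{quote}

From now on we omit the sample index. Let $J_r$ be the block $\del\tilde A^{H+1}/\del A^r$ of $J$, and let $\Gamma^r$ be the block of $\Gamma$ belonging to $A^r$. The last block of \eqref{e:Gamma} reads $\tilde h^H=\sum_rJ_r\Gamma^r$. Insert this into $\tilde A^{H+1}\tilde h^H=A^{H+1}h^H$. By linear independence, $\tilde A^{H+1}J_r=0$ for $r\leq H$. The entries of $\tilde A^{H+1}$ are linearly independent over $\bC$, so $J_r=0$. This is $(\mathrm I_H)$, with $O=J_{H+1}$.

Assume $(\mathrm I_\ell)$. Then $\tilde g^{\ell+1}=g^{\ell+1}$. Put $v=(A^{\ell+1})^\top g^{\ell+1}$, $c=C^\top g^{\ell+1}$ and $w=Ov+c$, so that
\[
g^\ell_i=\varphi(h^\ell_i)v_i,\qquad \tilde g^\ell_i=\varphi((Oh^\ell)_i)w_i .
\]
Here $v_i$ is a nonzero linear form in the $i$-th column of $A^{\ell+1}$, and $c$ does not involve $A^{\ell+1}$. Also, $c=0$ implies $C=0$, by Lemma \ref{l:peel}.

We need one observation. Suppose that
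\begin{equation}\label{e:cross}
\varphi((Oh^\ell)_i)\,\phi=\sum_l\varphi(h^\ell_l)\,\phi_l,
\end{equation}
where $\phi\neq0$ and the $\phi,\phi_l$ do not depend on $h^\ell$. The right side has no mixed quadratic terms. So the $i$-th row of $O$ is $\pm\sfe_l^\top$ for some $l$, and $\phi_{l'}=0$ for $l'\neq l$. For the sigmoid the sign is $+$, because $\varphi(-h)$ is not a multiple of $\varphi(h)$. If \eqref{e:cross} holds for every $i$, we can therefore arrange $O=I$ by a symmetry of layer $\ell$.

Let $\ell\geq2$. By $(\mathrm I_\ell)$ and the orthogonality of $J$, the row of $J$ that belongs to $\tilde A^\ell_{ij}$ is a constant variation $(\dot A^2,\dots,\dot A^\ell)$ of the layers up to $\ell$. Let $\dot z^r$ be given by \eqref{e:zdot} for this variation, with $\dot A^1=0$ and $\dot b=0$. Then \eqref{e:Gamma} becomes
\begin{equation}\label{e:step}
\varphi((Oh^\ell)_i)\,w_i\,\tilde h^{\ell-1}_j=\sum_l\varphi(h^\ell_l)\,v_l\,\dot z^\ell_l .
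\end{equation}
As a function of $h^\ell$, the right side is a polynomial of degree at most two. The quadratics $\varphi((Oh^\ell)_i)$ for $i=1,2$ are coprime. Hence $\tilde h^{\ell-1}_j$ does not depend on $h^\ell$, and \eqref{e:step} has the form \eqref{e:cross}. We may thus assume $O=I$, and then $\dot z^\ell_l=0$ for $l\neq i$.

In $\dot z^\ell_l$, the coefficient of the indeterminate $A^\ell_{ll'}$ is $\varphi(h^{\ell-1}_{l'})\dot z^{\ell-1}_{l'}$. So $\dot z^{\ell-1}=0$, and Lemma \ref{l:peel} gives $\dot A^r=0$ for $r<\ell$. It follows that $\dot A^\ell=\sfe_io_{ij}^\top$ for a constant vector $o_{ij}\neq0$, and that
\[
(v_i+c_i)\,\tilde h^{\ell-1}_j=v_i\;o_{ij}\cdot h^{\ell-1}.
\]
Eliminating $\tilde h^{\ell-1}_j$ between two indices $i\neq i'$, we get
\[
v_iv_{i'}(o_{ij}-o_{i'j})+v_ic_{i'}o_{ij}-v_{i'}c_io_{i'j}=0 .
\]
The three terms have different degrees in the columns $i$ and $i'$ of $A^{\ell+1}$, so each of them vanishes. Thus $C=0$, and $o_{ij}=o_j$ does not depend on $i$. The matrix with rows $o_j^\top$ is orthogonal, because the rows of $J$ are orthonormal. This proves $(\mathrm I_{\ell-1})$.

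Finally, let $\ell=1$. Then \eqref{e:L} has the form \eqref{e:cross}, so we may assume $O=I$. The matrix $\mathsf L$ is then diagonal and orthogonal, which gives $v_i+c_i=\pm v_i$. Since $c$ does not involve $A^2$, we conclude that $c=0$ and $C=0$. Hence $\tilde\bu=\bu$. This proves \eqref{e:galois}, and with it Theorem \ref{t:weights}.
\end{proof}

\end{document}
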